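# Swept Area: Tight Bounds on the Rotational Misalignment Created by Local Gradient Steps in Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRot-LoRA rotates each client's factors toward the last global adapter before averaging, and its analysis credits this step with lowering a bound on the aggregation error. We determine how much any rotation can lower that bound in one round of $K$ plain gradient steps of size $\eta$. For full-rank stacked factors and gradients bounded by $G$, with $\eta G<\sin(\pi/2K)$, we find the worst-case misalignment angle exactly. It is zero for $K=1$, the case treated in the FedRot-LoRA proof, and of order $(\eta KG)^2$ otherwise.

Our main result assumes exact gradients, a well-conditioned adapter, and smooth losses with minimizers within $\epsilon$ of it. For large horizons $T=\eta K$ over which clients stay near the adapter, the worst-case gain has order $\epsilon^4T^2$. It falls to $\epsilon^4\log T+\epsilon^8T^2$ for convex losses, and to $\epsilon^4(\log\log T)^2$ for convex quadratics with $T\le\epsilon^{-1/2}$. At every rank $r\ge2$, in dimension $r+O(\log T)$, each rate is attained by two clients that learn the same update. Up to logarithms, these rates are the squares of a worst-case error that no rank-$r$ aggregation avoids.

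## 1. Introduction

Low-rank adaptation (LoRA) fine-tunes a weight matrix through an update $BA$, with $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times d}$ (Hu et al., 2022). In its federated form, clients train both factors and the server averages them separately (Zhang et al., 2024). The product of the averages differs from the average of the products, and the difference is the aggregation error.

**Rotational Alignment.** Zhang et al. (2026) trace much of this error to the identity $(BR)(R^\top A)=BA$ for orthogonal $R$. Their method, FedRot-LoRA, lets each client choose $R$ by a Procrustes fit to the previous global adapter. Their Theorem 4.8 subtracts an alignment gain from an upper bound on the error. The gain depends on an assumed constant, so its possible size is left open.

**The Origin of Misalignment.** Clients do not choose their latent bases freely. They start from the same factors, and every gradient step is orthogonal to the rotation orbit. Any misalignment must therefore be built up along the training path. The amount that training can build up limits every improvement of the theorem.

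**Our Approach.** Misalignment is governed by the signed area that the path sweeps. We bound this area and construct losses that attain the bounds. A reflection then turns each extremal path into two clients with identical updates and opposite rotations.

We prove three results about one round of training.

- For bounded gradient steps, we give the exact worst-case angle, gain and purely rotational error (Theorem 4.2). No conditioning assumption is needed beyond full rank.
- For a well-conditioned adapter with nearby optima, we give matching upper and lower bounds for smooth, convex and quadratic losses, in the ranges stated in Theorem 4.5. FedRot-LoRA attains the largest possible gain on our examples.
- In those ranges, averaging without alignment already has the optimal worst-case error among all rank-$r$ aggregation rules, up to a constant, when $r\ge2$ and $d\ge r+C\log T$.

## 2. Related Work

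### 2.1 Alignment in Federated LoRA

Charisopoulos et al. (2021) analyze Procrustes averaging for distributed eigenspace estimation. In federated LoRA, Meng et al. (2026) align decompositions of a Gram matrix, and Chen et al. (2026) use a gauge-invariant server state. Jeon et al. (2026) and Li et al. (2026) observe that fixing the latent basis does not make factor averaging exact. Peng et al. (2026) bound the one-round progress of rank-limited updates. To our knowledge, none of these works determines how much misalignment local training can create.

### 2.2 Geometry of Trajectories

**(1) Geometric Phases.** Motion orthogonal to an orbit can produce a net rotation along it (Uhlmann, 1986; Aharonov & Anandan, 1987). Abdelgalil & Georgiou (2025) describe this effect for products of positive definite matrices. The shortest loops with a given rotation are studied by Montgomery (1990) and Hörnedal & Sönnerborn (2023). The closed-polygon inequality inside our proof of Theorem 4.2, and its extremal polygon, follow from the known range of Bargmann invariants (Pratapsi et al., 2025; Xu, 2025). We include a short proof.

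**(2) Gradient Paths.** Gupta et al. (2021) study path length and find the rate $\sqrt{\log\kappa}$ for quadratics of condition number $\kappa$. Our convex upper bound adapts the weighted energy estimate of Brézis (1973). One example is a quantitative relative of Baillon's (1978) gradient flow that fails to converge strongly. The quadratic bounds use the Rademacher–Menshov halving argument and the Hilbert matrix, as in triangular truncation (Kwapień & Pełczyński, 1970).

Length alone does not determine area. Our convex and quadratic examples both have length $O(\epsilon\sqrt{\log T})$, yet the two classes have different rates. The curvature of the low-rank parameterization also gives the convex rate a second, polynomial term.

## 3. Methods

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\langle x,y\rangle=\operatorname{tr}(x^*y)$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve only absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz.

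Stack the factors as $X=\binom{B}{A^\top}$ and put $w(X)=BA$. A rotation acts by $X\mapsto XR$. Each of $N$ clients starts from the broadcast $X_0$ and takes $K$ steps
$$X_{k+1}=X_k-\eta\begin{pmatrix}0&G_k\\G_k^\top&0\end{pmatrix}X_k,\tag{1}$$
where $G_k$ is a gradient of its loss at $w(X_k)$. Client $i$ ends at $X^i$, with factors $B^i,A^i$. If $\bar X$ is the mean of the $X^i$, the error without alignment is $E=w(\bar X)-\frac1N\sum_iw(X^i)$.

**Alignment Gain.** Define
$$\Psi(R)=\frac1N\sum_i\|X^iR_i-X_0\|^2,\qquad \mathcal G=\Psi(I)-\min_{R_i\in O(r)}\Psi(R).$$
The function $\Psi$ is the error bound in Theorem 4.8 of Zhang et al. (2026). In their notation, that theorem asserts $\Psi(R)\le\Psi(I)-\Gamma(\lambda)\Phi(0)$ at alignment strength $\lambda$. Any gain of this kind is at most $\mathcal G$.

We call the clients *equivalent* if all $X^i$ lie in one orbit of $O(r)$. They then hold the same update, and $E$ is purely rotational.

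**Swept Area.** Put $X\wedge Y=\frac12(X^\top Y-Y^\top X)$ for real matrices and $x\wedge y=\operatorname{Im}\langle x,y\rangle$ for complex vectors. A sequence $x_0,\dots,x_K$ has length and swept area
$$\operatorname{len}(x)=\sum_k\|x_{k+1}-x_k\|,\qquad S(x)=\sum_k(x_k-x_0)\wedge(x_{k+1}-x_k).$$
The block matrix in (1) is symmetric, so $X_k\wedge(X_{k+1}-X_k)=0$. Summing gives
$$X_0\wedge X_K=-S(X).\tag{2}$$
The left side is the skew part of the Procrustes correlation matrix $X_0^\top X_K$.

**Motivating Example.** For a complex matrix $Z$, let $[Z]=\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix}$. A complex vector $z$ gives a rank-two adapter $B=A^\top=[z]$, and multiplying $z$ by a phase rotates the adapter.

Start from $z=(1,0)$ and apply the steps $I+\gamma\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $I+\gamma\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix}$ in turn. The result is $(1-\mathrm i\gamma^2,\ \gamma+\mathrm i\gamma)$. The second coordinate has turned a corner, and the first has acquired a phase of size $\arctan\gamma^2$. Reversing the steps reverses the phase.

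## 4. Theoretical Analysis

We first allow arbitrary bounded gradients, and then ask what a fixed smooth loss can do. The proofs are in Appendix A.

### 4.1 The Exact Worst Case for Bounded Gradients

**Assumption 4.1 (Bounded Steps).** The matrix $X_0$ has rank $r$, and $\eta\|G_k\|_2\le\gamma$ at every step of every client, where $0<\gamma<\sin(\pi/2K)$.

The gradients may be stochastic. The rank condition covers the usual initialization, with $B=0$ and $A$ of full rank.

**Theorem 4.2 (Exact Misalignment).** *Let Assumption 4.1 hold, and put*
$$\alpha=\frac\pi2-K\arccos\frac{\cos(\pi/2K)}{\sqrt{1-\gamma^2}}.$$
*All eigenvalues of the rotations minimizing $\Psi$ have argument in $[-\alpha,\alpha]$, and*
$$\mathcal G\le\frac{2(1-\cos\alpha)}N\sum_i\|X_0^\top X^i\|_*.$$
*Equivalent clients satisfy $\|E\|\le\sin^2\!\alpha\,\|B^1\|_2\|A^1\|$.*

*For all such $K\ge2$, $\gamma$ and $\eta$, the three bounds are attained by two equivalent clients with smooth losses, $r=2$ and $d=4$. On this pair, FedRot-LoRA with hard alignment ($\lambda=1$) gains $\mathcal G$ and has zero error.*

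**Corollary 4.3 (Size of the Angle).** *Under Assumption 4.1, $\alpha=\mathcal G=0$ if $K=1$. If $K\ge2$, then $\frac1{2\pi}(K\gamma)^2\le\alpha\le\frac\pi2(K\gamma)^2$.*

*Interpretation.* The proof of Zhang et al. (2026) treats local training as one gradient step. In that model, under Assumption 4.1, the strict improvement in their Corollary 4.9 never occurs. With more steps a gain is possible, but it is of fourth order in $K\gamma$. As $\gamma$ approaches $\sin(\pi/2K)$, the averaged adapter of the extremal pair tends to zero, although both clients hold the same update.

### 4.2 Tight Rates for Smooth, Convex and Quadratic Losses

**Assumption 4.4 (Nearby Optima).** The singular values of $X_0$ lie in $[1,2]$. Each loss is 1-smooth on $\mathbb R^{d\times d}$ and has a global minimizer $w(X^\star)$ with $\|X^\star-X_0\|\le\epsilon$. Gradients are exact, and $\eta\le1/20$.

The minimizer may depend on the client. With $T=\eta K$, define two rates for each class of losses.

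| Losses | $D$ | $\theta$ |
|---|---|---|
| Smooth | $\epsilon^2T$ | $\epsilon^2T$ |
| Convex | $\epsilon^2+\epsilon^4T$ | $\epsilon^2\sqrt{\log T}+\epsilon^4T$ |
| Convex quadratic, $T\le\epsilon^{-1/2}$ | $\epsilon^2$ | $\epsilon^2\log\log T$ |

**Theorem 4.5 (Tight Rates).** *There are absolute constants $T_0,D_0>0$ such that the following holds in each class, under Assumption 4.4, whenever $T\ge T_0$ and $D\le D_0$.*

*(a) For all $N,d,r$, we have $\|E\|\lesssim D$ and $\mathcal G\lesssim\theta^2$. Equivalent clients satisfy $\|E\|\lesssim\theta^2$.*

*(b) For all $r\ge2$ and $d\ge r+C\log T$, there are a broadcast and two equivalent clients with $\mathcal G\gtrsim\theta^2$ and $\|E\|\gtrsim\theta^2$. On them, FedRot-LoRA with hard alignment gains $\mathcal G$ and has zero error.*

*(c) For the same $r$ and $d$, there are a broadcast and two clients whose mean update is at distance $\gtrsim D$ from every matrix of rank at most $r$.*

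*Interpretation.* By (a) and (c), no aggregation rule of rank $r$ improves the worst-case order $D$. By (a) and (b), purely rotational error has worst-case order $\theta^2\lesssim D^2\log T$. For small $\epsilon$, it first reaches the level $\epsilon^2$ of ordinary heterogeneity at $T\asymp\epsilon^{-1}$ for smooth losses. For convex losses this takes $T\asymp\epsilon^{-3}$.

**Remark 4.6 (Scope).** A rotation can change the error of non-equivalent clients without lowering $\Psi$. Take $B=A=I_2$, $\eta<1$ and one step with gradients $\pm[\mathrm i]$. Then $\mathcal G=0$ and $E=\eta^2I$, yet hard alignment of $A$ makes the error zero. The bound $\Psi$ cannot detect such effects. Part (c) limits them in the worst case only.

## 5. Conclusion

Within one round, the rotation created by gradient steps is governed by a swept area. This gives the exact limit on the alignment gain for bounded steps, and its order for three classes of losses with nearby optima. We do not treat momentum, Adam, effects that accumulate over rounds, or quadratics with $T>\epsilon^{-1/2}$. The constants in Theorem 4.5 are not optimized. Our results do not contradict the empirical gains of FedRot-LoRA, but they suggest that explaining those gains needs more than the bound $\Psi$.

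## A. Proofs

### A.1 Tools

The map $w$ is quadratic, with
$$w(X+\Delta)=w(X)+w'(X)\Delta+w(\Delta),\quad \|w'(X)\Delta\|\le\sqrt2\|X\|_2\|\Delta\|,\quad\|w(\Delta)\|\le\tfrac12\|\Delta\|^2.\tag{3}$$
Hence $E=-\frac1N\sum_iw(X^i-\bar X)$, and for every $Y$,
$$\|E\|\le\frac1{2N}\sum_i\|X^i-Y\|^2.\tag{4}$$

We have $\|S(x)\|\le\operatorname{len}(x)^2$. If a sequence is cut into consecutive blocks, its area is the sum of the block areas plus the area of the sequence of block endpoints. If $x_0=y_0$, summation by parts gives
$$\|S(x)-S(y)\|\le2\big(\operatorname{len}(x)+\operatorname{len}(y)\big)\max_k\|x_k-y_k\|.\tag{5}$$

We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(x_j,g_j,f_j)$ in a Euclidean space are the points, gradients and values of a convex $L$-smooth function if and only if
$$f_j-f_k-\langle g_k,x_j-x_k\rangle-\tfrac1{2L}\|g_j-g_k\|^2\ge0\quad\text{for all }j,k.\tag{6}$$

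If two complex vectors have a real inner product, Gram–Schmidt gives an orthonormal basis in which both are real. Conjugating the coordinates in this basis defines a *conjugation* $J$ that fixes both vectors.

**Lemma A.1 (Paired Clients).** *Let $\varphi$ be a differentiable function of Hermitian $n\times n$ matrices, and let*
$$z_{k+1}=z_k-\eta\nabla\varphi(z_kz_k^*)z_k,\qquad\|z_0\|=1,\qquad\langle z_0,z_K\rangle=\rho e^{\mathrm i\phi},\quad\rho>0.$$
*For $r\ge2$ and $d\ge2n+r-2$, there is a broadcast with $X_0^\top X_0=2I$ that admits the following pairs.*

1. *Two equivalent clients with $\mathcal G=8\rho(1-\cos\phi)$ and $\|E\|=\sqrt2\|z_K\|^2\sin^2\phi$. Hard alignment of either factor gains $\mathcal G$ and gives zero error.*
2. *Two clients whose mean update is at distance at least $\min\{1,\rho^2,\|z_K\|^2-\rho^2\}$ from every matrix of rank at most $r$.*

*Their losses are $L$-smooth, convex or quadratic whenever $\varphi$ is. A global minimizer $z^\star(z^\star)^*$ gives each client a global minimizer with $\|X^\star-X_0\|=2\|z^\star-z_0\|$.*

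*Proof.* Represent $z$ by $B=A^\top=\operatorname{diag}([z],I_{r-2})$, padded with zero rows. Project $W$ orthogonally onto the matrices $\operatorname{diag}([Z],0)$ with $Z$ Hermitian, and put $f(W)=2\varphi(Z)$. Since $\|[Z]\|^2=2\|Z\|^2$, we have $\nabla f(W)=\operatorname{diag}([\nabla\varphi(Z)],0)$. So $f$ inherits the listed properties, and (1) reproduces the sequence $z_k$. This is the first client of both pairs.

For the first pair, let $J$ fix $z_0$ and $y=e^{-\mathrm i\phi}z_K$. The second client uses $\varphi(JZJ)$ and follows $Jz_k$. The clients end at $e^{\pm\mathrm i\phi}y$, whose mean is $y\cos\phi$. Thus $E=-\sin^2\phi\,\operatorname{diag}([yy^*],0)$. Since $B=A^\top$, the Procrustes problems for $A$, $B$ and $X$ coincide. Their solutions $\operatorname{diag}([e^{\mp\mathrm i\phi}],I)$ have determinant one and move both clients to $y$. The gain is $4(\|z_K-z_0\|^2-\|y-z_0\|^2)=8\rho(1-\cos\phi)$.

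For the second pair, replace $J$ by the reflection $2z_0z_0^*-I$. The mean update then has singular values $\rho^2$ and $\|z_K\|^2-\rho^2$, each twice, and $1$ with multiplicity $r-2$. The Eckart–Young theorem gives the claim. ∎

### A.2 Proof of Theorem 4.2 and Corollary 4.3

Put $c=\sqrt{1-\gamma^2}$.

**1. Reduction to a polygon.** Fix a client and a nonzero $v\in\mathbb C^r$. Let $z_k=X_kv$ and $u_k=z_k/\|z_k\|$. Each step applies a positive definite matrix, so $\langle u_k,u_{k+1}\rangle$ is real and positive. The point $z_k$ is within $\gamma\|z_k\|$ of the line through $z_{k+1}$, so $\langle u_k,u_{k+1}\rangle\ge c$.

As real vectors, $u_0$ and $u_K$ therefore make an angle of at most $K\arcsin\gamma<\pi/2$. Hence $\langle u_0,u_K\rangle$ is nonzero, with argument $\phi\in(-\pi/2,\pi/2)$. We claim that $|\phi|\le\alpha$. Replacing $v$ by $\bar v$ if needed, assume $\phi\ge0$.

**2. Closing the polygon.** Let $J$ fix $u_0$ and $e^{-\mathrm i\phi}u_K$. Set $u_{2K-k}=e^{2\mathrm i\phi}Ju_k$ for $0\le k\le K$, which is consistent at $k=K$. All $2K$ consecutive inner products are real and at least $c$, and $u_{2K}=e^{2\mathrm i\phi}u_0$.

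Let $U$ be the unitary map
$$(y_0,\dots,y_{2K-1})\mapsto(y_1,\dots,y_{2K-1},e^{2\mathrm i\phi}y_0),$$
and put $\psi=(\pi/2-\phi)/K$. Then $(e^{\mathrm i\psi}U)^{2K}=-I$, so the eigenvalues of $e^{\mathrm i\psi}U$ have real part at most $\cos(\pi/2K)$. Its Rayleigh quotient at $(u_0,\dots,u_{2K-1})$ gives $c\cos\psi\le\cos(\pi/2K)$. This is the inequality $\phi\le\alpha$.

**3. Upper bounds.** We have shown that $v^*X_0^\top X_Kv$ is nonzero and has argument in $[-\alpha,\alpha]$ for every $v\ne0$. So $X_0^\top X_K=HQ$ with $H\succ0$ and $Q$ orthogonal, and the unique best rotation is $Q^\top$.

If $Qv=e^{\mathrm i\phi}v$, then $v^*HQv=e^{\mathrm i\phi}v^*Hv$. This proves the eigenvalue bound and gives $(Q+Q^\top)/2\succeq\cos\alpha\,I$. The client's gain is $2\operatorname{tr}H(I-Q)\le2(1-\cos\alpha)\operatorname{tr}H$.

For equivalent clients, uniqueness gives $X^i=YQ_i$ with a common $Y=\binom B{A^\top}$. Then $E=B(\bar Q\bar Q^\top-I)A$, where $\bar Q$ is the mean of the $Q_i$. The singular values of $\bar Q$ lie in $[\cos\alpha,1]$, which gives the bound on $E$.

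**4. Equality.** Let $K\ge2$. Choose $\omega\in(\frac12,1)$ with $\omega\sin\frac\alpha K=(1-\omega)\sin\frac{\pi-\alpha}K$, and put
$$u_k=\big(\sqrt\omega\,e^{\mathrm ik\alpha/K},\ \sqrt{1-\omega}\,e^{-\mathrm ik(\pi-\alpha)/K}\big).$$
Direct calculation gives
$$\langle u_k,u_{k+1}\rangle=\frac{\sin(\pi/K)}{\sin\frac\alpha K+\sin\frac{\pi-\alpha}K}=\frac{\cos(\pi/2K)}{\cos\frac{\pi-2\alpha}{2K}}=c,\qquad\langle u_0,u_K\rangle=(2\omega-1)e^{\mathrm i\alpha}.$$
Define
$$P_k=u_ku_k^*,\qquad z_k=c^ku_k,\qquad Z_k=z_kz_k^*,\qquad G_k=(P_k-P_{k+1})/\eta.\tag{7}$$
Then $z_k-\eta G_kz_k=P_{k+1}z_k=z_{k+1}$ and $\eta\|G_k\|_2=\gamma$. The $Z_k$ are distinct, so some smooth, compactly supported $\varphi$ has $\nabla\varphi(Z_k)=G_k$ for all $k\le K$. Lemma A.1 gives the equalities, since $\|X_0^\top X^i\|_*=4\rho$ when $r=2$.

**5. The corollary.** The case $K=1$ follows by substitution. For $K\ge2$, the definition of $\alpha$ gives
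$$\gamma^2\cos^2\frac{\pi-2\alpha}{2K}=\sin\frac\alpha K\,\sin\frac{\pi-\alpha}K.$$
The squared cosine lies in $[\frac12,1]$ and $0<\alpha<\pi/2$. Now apply $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. ∎

### A.3 Proof of Theorem 4.5(a)

Fix a client with loss $f$. Put $\delta_k=X_{k+1}-X_k$ and $F_k=f(w(X_k))-\min f$. Since $\epsilon^2\le D_0$, we may take $\epsilon$ small. We first show that
$$\max_k\|X_k-X_0\|^2\lesssim D,\qquad\|S(X)\|\lesssim\theta.\tag{8}$$

Stop the sequence at the first index with $\|X_k-X_0\|>1/4$, if there is one. Steps 1 and 2 apply to the stopped sequence and prove the first bound in (8). For small $D_0$, the sequence therefore never stops. So we may use $\|X_k\|_2\le3$ throughout.

**1. Smooth losses.** Smoothness and (3) give $F_0\le5\epsilon^2$ and $\|G_k\|^2\le2F_k$. If $F_k\le5\epsilon^2$, then $\|G_k\|\le4\epsilon$ and $\|\delta_k\|\le\epsilon$. Since $\langle G_k,w'(X_k)\delta_k\rangle=-\|\delta_k\|^2/\eta$, we get
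$$F_{k+1}-F_k\le\Big(-\frac1\eta+2\epsilon+\frac12(3\sqrt2+\epsilon)^2\Big)\|\delta_k\|^2\le-\frac{\|\delta_k\|^2}{2\eta}.$$
By induction $F_k$ is nonincreasing, and
$$\sum_{k\ge j}\|\delta_k\|^2\le2\eta F_j,\qquad\sum_{k\ge j}\|\delta_k\|\le\sqrt{2TF_j}.\tag{9}$$
Thus $\operatorname{len}(X)^2\le10\epsilon^2T$, which proves (8) in this class.

**2. Convex losses.** Let $\Delta_k=X_k-X^\star$. By (3), $w'(X_k)\Delta_k=w(X_k)-w(X^\star)+w(\Delta_k)$. So (6) gives
$$-\frac{\langle\delta_k,\Delta_k\rangle}\eta\ge F_k+\frac12\|G_k\|^2-\frac12\|G_k\|\|\Delta_k\|^2\ge F_k-\frac18\|\Delta_k\|^4.$$
Consequently,
$$\|\Delta_{k+1}\|^2+2\eta F_k\le\|\Delta_k\|^2+\frac\eta4\|\Delta_k\|^4+\|\delta_k\|^2.$$
Let $n=\min\{K,\lfloor1/(2\eta\epsilon^2)\rfloor\}$. By (9), $\sum_k\|\delta_k\|^2\le\epsilon^2/2$. Induction now gives
$$\|\Delta_k\|^2+2\eta\sum_{j<k}F_j\le2\epsilon^2\qquad(k\le n).$$

Summing the first inequality of (9) over $j<n$, and adding its case $j=0$ divided by $\eta$, yields $\sum_{k<n}(k+1/\eta)\|\delta_k\|^2\le12\epsilon^2$. By Cauchy–Schwarz, the first $n$ steps have length $\ell_1\lesssim\epsilon\sqrt{\log T}$. They stay within $3\epsilon$ of $X_0$.

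If $n<K$, then $F_n\le\epsilon^2/(\eta n)\le3\epsilon^4$. By (9), the remaining steps have length $\ell_2\le\epsilon^2\sqrt{6T}$. Hence
$$\|X_k-X_0\|\le3\epsilon+\ell_2,\qquad\|S(X)\|\le3\epsilon\ell_1+(3\epsilon+\ell_2)\ell_2.$$
This proves (8), along with
$$\operatorname{len}(X)\lesssim\epsilon\sqrt{\log T}+\epsilon^2\sqrt T.\tag{10}$$

**3. Quadratic losses.** Here $n=K$. By (3), the gradient of $f\circ w$ at $X_k$ is $\mathcal L\Delta_k+O(\epsilon^2)$, where $\mathcal L=w'(X^\star)^*(\nabla^2f)\,w'(X^\star)$ satisfies $0\preceq\mathcal L\preceq18I$. The sequence $Y_k=X^\star+(I-\eta\mathcal L)^k\Delta_0$ therefore satisfies $\|X_k-Y_k\|\lesssim\epsilon^2T$.

Let $m=\lceil1/\eta\rceil$. Every eigenvalue $t$ of $\eta\mathcal L$ satisfies $\sum_k(k+m)t^2(1-t)^{2k}\le1+mt\le20$. Thus
$$\sum_k(k+m)\|Y_{k+1}-Y_k\|^2\le20\epsilon^2.$$
Cut the steps into the $O(\log T)$ blocks $2^jm\le k+m<2^{j+1}m$. By Cauchy–Schwarz, the squared block lengths sum to at most $20\epsilon^2$. So the block areas contribute $O(\epsilon^2)$, and $\operatorname{len}(Y)\lesssim\epsilon\sqrt{\log T}$.

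It remains to bound the area of the sequence of block endpoints. Each eigencoordinate of $Y_k$ is monotone in $k$, so the squared edge lengths of any subsequence sum to at most $\epsilon^2$. Merging adjacent edges in pairs therefore changes the area by at most $\epsilon^2/2$. After $O(\log\log T)$ such halvings, one edge remains, and its area is zero. Hence $\|S(Y)\|\lesssim\epsilon^2\log\log T$.

Finally, (5) and (10) give $\|S(X)-S(Y)\|\lesssim\epsilon^3T\sqrt{\log T}\le\epsilon^2$. This proves (8).

**4. From area to gain.** The bound $\|E\|\lesssim D$ follows from (4) and (8). The symmetric part of $X_0^\top X_K$ is at least $I/2$, and its skew part is $-S(X)$ by (2). For orthogonal $R$, we have $R+R^\top-2I=-(R-I)(R-I)^\top$. Therefore
$$\|X_K-X_0\|^2-\|X_KR-X_0\|^2\le-\tfrac12\|R-I\|^2+2\|S(X)\|\|R-I\|.$$
The right side is at most $2\|S(X)\|^2$, so $\mathcal G\lesssim\theta^2$.

The left side is nonnegative at the unique best rotation, so that rotation satisfies $\|R-I\|\le4\|S(X)\|$. Equivalent clients are thus within $O(\theta)$ of their common aligned point $Y$. Now (4) gives $\|E\|\lesssim\theta^2$. ∎

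### A.4 Proof of Theorem 4.5(b) and (c)

By Lemma A.1, it suffices to find 1-smooth losses $\varphi$ in each class with $\|z^\star-z_0\|\le\epsilon/2$ and $\rho\gtrsim1$. Part (b) needs $|\sin\phi|\gtrsim\theta$, and part (c) needs $\|z_K\|^2-\rho^2\gtrsim D$. Below, $\kappa$ is a small absolute constant, fixed before $T_0$ and $D_0$.

**1. Estimates for the polygon.** Take the polygon (7) with a small angle $\alpha$, choosing $\gamma$ accordingly. Corollary 4.3 gives $(K\gamma)^2\asymp\alpha$, so $\frac12\le c^{2k}\le1$ for $k\le K$.

Put $t_{jk}=\gamma|j-k|$ for $0\le j,k\le K$. The diagonal of $P_k$ is constant, and its upper right entry is a constant times $e^{\mathrm i\pi k/K}$. Since $\|P_{k+1}-P_k\|=\sqrt2\gamma$, this gives
$$\|P_j-P_k\|\asymp t_{jk},\qquad\|G_j-G_k\|\lesssim\frac{t_{jk}}T,\qquad\|G_k\|\lesssim\frac{\sqrt\alpha}T.$$
Also $\langle I-P_k,Z_j\rangle=\frac12c^{2j}\|P_j-P_k\|^2\asymp t_{jk}^2$. From $\|Z_{k+1}-Z_k\|\lesssim\gamma$ and $\|Z_j-Z_k\|\ge\|(I-P_k)Z_j\|$, we get $\|Z_j-Z_k\|\asymp t_{jk}$.

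Define $\varphi_0=0$ and $\varphi_{k+1}=\varphi_k+\langle G_k,Z_{k+1}-Z_k\rangle$. Summing the increments gives
$$|\varphi_k|\lesssim\frac\alpha T,\qquad|\varphi_j-\varphi_k-\langle G_k,Z_j-Z_k\rangle|\lesssim\frac{t_{jk}^2}T.$$

Embed the polygon in $\mathbb C^3$. Put $s=\epsilon/2$, $z^\star=z_0+(0,0,s)$ and $Z^\star=z^\star(z^\star)^*$. Then
$$\|Z^\star-Z_k\|\ge s,\qquad\langle I-P_k,Z^\star\rangle\ge s^2,\qquad\langle G_k,Z^\star-Z_k\rangle=\langle G_k,Z_0-Z_k\rangle=O(\alpha/T).$$
The polygon has $\phi=\alpha$ and $\|z_K\|^2-\rho^2=\langle I-P_0,Z_K\rangle\asymp\alpha$, so $\rho\asymp1$. It remains to realize it by a loss minimized at $Z^\star$.

**2. Smooth losses.** Take $\alpha=\kappa s^2T$. Add the values and gradients of $\frac\mu2\|Z\|^2$ to the data $(Z_k,G_k,\varphi_k)$. If $\mu$ is a large constant times $1/T$, Step 1 shows that (6) holds with $L=2\mu$. Subtracting the quadratic from the interpolant gives an $O(1/T)$-smooth function with the original data.

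Multiply this function by a smooth cutoff of radius $C\sqrt\alpha$ around $Z_0$ that equals one near every $Z_k$. The product has values $O(\alpha/T)$ and gradients $O(\sqrt\alpha/T)$ everywhere, and it is $O(1/T)$-smooth. Add a constant of order $\alpha/T$ to make it nonnegative.

Finally, multiply by a smooth cutoff with values in $[0,1]$ that vanishes at $Z^\star$ and equals one beyond distance $s/2$ from it. The result has its global minimum at $Z^\star$ and gradient $G_k$ at $Z_k$. Its smoothness constant is
$$O\Big(\frac1T+\frac{\sqrt\alpha}{Ts}+\frac\alpha{Ts^2}\Big)=O\Big(\frac1T+\kappa\Big),$$
which is at most one. Since $\alpha\asymp\epsilon^2T$, this settles the smooth class.

**3. Convex losses over long horizons.** Suppose $\epsilon^2T\ge4/\kappa^2$. Put $\nu=\kappa s^2$ and $\alpha=\nu^2T$, so that $1/T\le\kappa\nu$. Replace the gradients by
$$\hat G_k=G_k-\nu(I-P_k).$$
The trajectory is unchanged, because $(I-P_k)z_k=0$. The added term will supply convexity.

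We have $\|\hat G_k\|\lesssim\nu$ and $|\varphi_k|\lesssim\nu^2$. Choose an absolute constant $C_1$ such that $\hat\varphi_k=\varphi_k+C_1\nu^2$ is at least $\frac12\|\hat G_k\|^2$ for all $k$. We check (6), with $L=1$, for the triples $(Z_k,\hat G_k,\hat\varphi_k)$ and $(Z^\star,0,0)$.

- For the pair $(k,\star)$, it holds by the choice of $C_1$.
- For $(\star,k)$, the left side is at least $\nu s^2-C\nu^2=\nu s^2(1-C\kappa)\ge0$.
- For $(j,k)$, the left side is at least $t_{jk}^2\big(\nu/C-C/T-C(\nu+1/T)^2\big)$. This is nonnegative because $1/T\le\kappa\nu$ and $\nu\le\kappa$.

So a convex 1-smooth loss, minimized at $Z^\star$, realizes the polygon with $\alpha\asymp\epsilon^4T$.

**4. Transferring Euclidean examples.** From now on, suppose $\epsilon^2T\le\sqrt{\log T}$. Put $\ell=\epsilon\sqrt{\log T}$. Then $\ell$ is small and $\ell^4\lesssim\epsilon^2$.

Let $h:\mathbb C^n\to\mathbb R$ be convex and 1-smooth for the real inner product, with a minimizer $x^\star$ of norm at most $\epsilon/2$. Suppose that a sequence with $y_0=0$ satisfies
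$$\operatorname{len}(y)\lesssim\ell,\qquad\sum_k\|y_{k+1}-y_k+\eta\nabla h(y_k)\|\lesssim\frac{\epsilon^2}\ell,\qquad\|y_K\|\ge\frac\epsilon8.\tag{11}$$
We construct a convex loss, quadratic if $h$ is, with
$$\rho\asymp1,\qquad\rho\sin\phi=-S(y)+O(\epsilon^2),\qquad\|z_K\|^2-\rho^2\gtrsim\epsilon^2.\tag{12}$$

Write $z=(a,b)\in\mathbb C\times\mathbb C^n$, and take $z_0=(1,0)$ and $z^\star=(1,x^\star)$. Let $\varphi(Z)=2h(Z_{21})$, where $Z_{21}$ is the lower left block. Its gradient is $\begin{pmatrix}0&g^*\\g&0\end{pmatrix}$ with $g=\nabla h(Z_{21})$, so $\varphi$ is 1-smooth. With $x_k=\bar a_kb_k$ and $g_k=\nabla h(x_k)$, the steps are
$$a_{k+1}=a_k-\eta\langle g_k,b_k\rangle,\qquad b_{k+1}=b_k-\eta a_kg_k.$$

By (10), $\operatorname{len}(z)\lesssim\ell$. Hence $|a_k|\ge\frac12$, $\|b_k\|\lesssim\ell$ and $\sum_k\eta\|g_k\|\lesssim\ell$, and then $|a_k-1|\lesssim\ell^2$. It follows that
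$$x_{k+1}=x_k-\eta\nabla h(x_k)+O(\ell^2\eta\|g_k\|).$$
The map $x\mapsto x-\eta\nabla h(x)$ is nonexpansive by (6). So $\|x_k-y_k\|$, and hence $\|b_k-y_k\|$, is $O(\epsilon^2/\ell+\ell^3)=O(\epsilon^2/\ell)$.

Next, $a_{k+1}-a_k=\langle b_{k+1}-b_k,b_k\rangle/\bar a_k$. Together with (5), this gives
$$\operatorname{Im}a_K=-S(b)+O(\ell^4)=-S(y)+O(\epsilon^2).$$
Since $\rho e^{\mathrm i\phi}=a_K$ and $\|z_K\|^2-\rho^2=\|b_K\|^2$, we obtain (12) for large $T_0$.

**5. A convex spiral.** Let $m=\lceil1/\eta\rceil$, and let $M\asymp\log T$ be the largest integer with $m\sum_{j=1}^M4^j\le K$. Take a Gaussian variable $\xi$ with mean zero and variance $1/M$, and put $q=e^{-1/(2M)}$. In the complex $L^2$ space of $\xi$, define
$$p_j=q^{3j}e^{\mathrm ij|\xi|}\quad(0\le j\le M),\qquad v_j=p_j-p_{j-1}.$$
We work in their span, which has complex dimension at most $M+1$. From $\operatorname{Re}\langle p_j,p_l\rangle=q^{3j+3l+(l-j)^2}$, we obtain
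$$\|v_j\|^2=q^{6j-6}(1-q^2)(1+q^2-q^4),\qquad-\operatorname{Re}\langle v_j,p_j\rangle=q^{6j-2}(1-q^2),$$
and $\operatorname{Re}\langle v_j,p_l\rangle\ge0$ for $l>j$. So $\|v_j\|$ decreases, $\|v_1\|\lesssim M^{-1/2}$, and for $M\ge3$,
$$\operatorname{Re}\langle v_j,p_l-p_j\rangle\ge\tfrac45q^4\|v_j\|^2\ge\tfrac13\|v_j\|^2\qquad(l>j).\tag{13}$$
The inequality $\sin x\ge x-x^3/6$ for $x\ge0$ gives $\mathbb E\sin|\xi|\ge1/(2\sqrt M)$. Therefore
$$S(p)=\sum_{j=1}^Mq^{6j-3}\,\mathbb E\sin|\xi|-\operatorname{Im}\langle p_0,p_M\rangle\ge\frac{\sqrt M}{2e^3}-1.$$

To make this spiral a gradient path, put $\beta_j=\sum_{j<l\le M}4^{-l}\|v_l\|^2$ and $\zeta_j=-4^{-j}v_j$. Define
$$\Lambda_j(x)=\beta_j+\operatorname{Re}\langle\zeta_j,x-p_j\rangle,\qquad\Lambda=\max\{0,\Lambda_1,\dots,\Lambda_M\}.$$
For $l>j$, (13) and $\beta_j\le4^{-j}\|v_j\|^2/3$ give $\Lambda_j(p_l)\le0\le\beta_l$. For $l\le j$,
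$$\Lambda_j(p_l)\le\beta_j+\sum_{l<n\le j}4^{-j}\|v_j\|\|v_n\|\le\beta_l,$$
with equality when $l\in\{j-1,j\}$. By convexity, $\Lambda=\Lambda_j$ on the edge $[p_{j-1},p_j]$, so $\zeta_j$ is a subgradient there. The point $p_M$ minimizes $\Lambda$.

The envelope $\tilde\Lambda(x)=\min_u\{\Lambda(u)+\frac12\|x-u\|^2\}$ is convex and 1-smooth. It satisfies $\nabla\tilde\Lambda(u+\zeta)=\zeta$ whenever $\zeta\in\partial\Lambda(u)$ (Moreau, 1965). Hence $\nabla\tilde\Lambda(p_M)=0$, and
$$\nabla\tilde\Lambda(p_{j-1}-t\zeta_j)=\zeta_j\qquad(0\le t\le4^j-1).$$
On the rest of edge $j$, the gradient differs from $\zeta_j$ by at most $\|\zeta_j\|$.

Let $\sigma=\epsilon/4$ and $h(x)=\frac{\sigma^2}{\eta m}\tilde\Lambda(p_0+x/\sigma)$. This function is 1-smooth, and its minimizer $\sigma(p_M-p_0)$ has norm between $\epsilon/8$ and $\epsilon/2$. Let $y$ traverse edge $j$ of the polygon $\sigma(p-p_0)$ in $4^jm$ equal steps, and then rest at the last vertex.

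These are exact gradient steps for $h$, except for fewer than $m$ steps on each edge $j$, each in error by at most $\sigma\|\zeta_j\|/m$. The total error is $O(\epsilon/\sqrt M)$ and the length is $O(\epsilon\sqrt M)$. So (11) holds, and $S(y)=\sigma^2S(p)\gtrsim\epsilon^2\sqrt{\log T}$.

This settles the convex class for large $T_0$. For (b), use the spiral if $\epsilon^2T\le\sqrt{\log T}$, and Step 3 otherwise. For (c), use the spiral if $\epsilon^2T<4/\kappa^2$, and Step 3 otherwise.

**6. Quadratic losses.** Here $\epsilon^2T\le1$, so Step 4 applies. Let $M=\lfloor\log_8T\rfloor$ and $\sigma=\epsilon/(2\sqrt M)$. The functions $e_j(t)=e^{\mathrm ijt}$, $1\le j\le M$, are orthonormal for the real inner product of $L^2([0,\pi],dt/\pi)$. For $j<l$, the number $e_j\wedge e_l$ equals $2/(\pi(l-j))$ if $l-j$ is odd, and zero otherwise. On their complex span, put
$$h(x)=\frac12\sum_{j=1}^M8^{-j}\big(\operatorname{Re}\langle e_j,x\rangle-\sigma\big)^2.$$
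It has the minimizer $\sigma\sum_je_j$, of norm $\epsilon/2$.

Let $\tau_j\ge1$ be independent geometric variables with success probabilities $\eta8^{-j}$. Gradient descent from zero is then $y_k=\sigma\sum_j\Pr[\tau_j\le k]\,e_j$. Its length is at most $\sigma M$, and $\Pr[\tau_j\le K]\ge1-1/e$ for every $j$. So (11) holds.

Expanding the area gives
$$S(y)=\sigma^2\sum_{j<l}(e_j\wedge e_l)\big(\Pr[\tau_j<\tau_l\le K]-\Pr[\tau_l<\tau_j\le K]\big).$$
For $j<l$, the probability $\Pr[\tau_l\le\tau_j]$ is at most the ratio of the two success probabilities, and hence at most $1/8$. Each bracket is therefore at least $1-1/e-1/4>1/3$. Thus
$$S(y)\gtrsim\sigma^2M\log M\asymp\epsilon^2\log\log T.$$
For large $T_0$, (12) gives both (b) and (c). ∎
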